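# A COMPLEXITY DICHOTOMY FOR COMPLEMENTARITY PROBLEMS WITH A LIPSCHITZ LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems in which $N$ copies of one complementarity law are coupled by linear equations, as in the optimality conditions of circular optimization. The law may be any non-affine relation of fixed dimension whose reflection $x-s\mapsto x+s$ is Lipschitz and computable in polynomial time. We prove a dichotomy for every bounded class of coupling matrices that is closed under direct sums and shrinking. If the class is uniformly well posed, the problem is solvable in polynomial time on some neighborhood of it. Otherwise it is PPAD-hard, at constant accuracy, on every neighborhood.

For the class of all matrices of norm at most $\rho$, no neighborhood is needed. Let $L$ be the Lipschitz constant of the reflection. If $\rho L\le1$ and a bound on a solution is given, the problem is a convex program with a barrier of parameter $O(N)$, and it is solvable in polynomial time. If $\rho L>1$, it is PPAD-hard. For flow rules on line-free convex sets and $\rho\le1$, the same boundary holds for symmetric matrices.

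*2020 Mathematics Subject Classification.* 90C33, 90C51, 90C60.

*Key words and phrases.* Circular cone, complementarity problem, interior-point method, PPAD, dichotomy.

## 1. Introduction

The circular cone with half-angle $\theta\in(0,\frac\pi2)$ is
$$Q_\theta:=\{(x_0;\bar x)\in\mathbb R^d:\ x_0\ge\cot\theta\,\|\bar x\|\}.$$
The optimality conditions of circular optimization (CO) consist of linear equations and, in each of $N$ blocks, the relation
$$x,s\in Q_\theta,\qquad\langle x,s\rangle_\theta:=x_0s_0+\cot^2\theta\;\bar x^T\bar s=0.\tag{1}$$
The circular inner product in (1) makes $Q_\theta$ self-dual [1]. Kheirfam and Wang [13] used it to solve CO by an infeasible full Nesterov–Todd step interior-point method (IPM) in $O(N\log(1/\epsilon))$ iterations.

Their analysis needs the linear equations to be matched to that same inner product. If the equations are instead monotone in the Euclidean inner product, the angle can no longer be scaled away. The same mismatch occurs in friction and in non-associated plasticity. So one may ask which relations can replace (1), and with which linear equations, before polynomial solvability is lost.

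We call $G\subseteq\mathbb R^d\times\mathbb R^d$ a *law* if each $v\in\mathbb R^d$ equals $x-s$ for exactly one $(x,s)\in G$, and the *reflection* $\varphi(v):=x+s$ is Lipschitz. These are the coordinates of Minty [17]. We write $L$ for the least Lipschitz constant of $\varphi$ and consider the problem
$$x-s=S(x+s)+q,\qquad(x^j,s^j)\in G,\quad j=1,\dots,N.\tag{CP}$$

A system $s=Mx+q'$ with $I+M$ invertible takes this form with $S=(I+M)^{-1}(I-M)$. The matrix $M$ is monotone exactly when $\|S\|\le1$. A symmetric $M$ has $\|S\|\le\rho<1$ exactly when its spectrum lies in $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]$. After its cones are rescaled to $Q_{\pi/4}$, CO is an instance with $L=1$ and $S$ symmetric and orthogonal.

Earlier complexity results concern particular laws. IPMs handle monotone and $P_*(\kappa)$ linear complementarity problems [14, 16], also over symmetric cones [23], while the general linear complementarity problem is NP-complete [4]. Discretized elastic contact with Coulomb friction has a unique solution when friction is small [10, 15], and Baraff [2] proved an NP-hardness result for rigid bodies. Classifications that range over all relations are known for constraint satisfaction [21]. These include the semilinear case [3], where the linear equations are unrestricted.

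We give such a classification for (CP). Fix any non-affine law with a polynomial-time computable reflection.

- Let a bounded class of matrices be closed under direct sums and shrinking. If the solution is a Lipschitz function of $q$, uniformly over the class, then (CP) is solvable in polynomial time on a neighborhood of the class. If not, it is PPAD-hard on every neighborhood (Theorem 4.8).
- For the class $\|S\|\le\rho$, the boundary is exactly $\rho L=1$. Up to and including it, (CP) is a convex program once a bound on a solution is given. An IPM then needs $O(\sqrt N)$ Newton steps, times a logarithmic factor. Beyond the boundary, (CP) is PPAD-hard (Theorem 4.9).
- For $\rho\le1$ and flow rules on line-free convex sets, hardness persists for symmetric matrices. For the law (1), the boundary is $\rho=\min\{\tan\theta,\cot\theta\}$ (Corollary 1).

The algorithms adapt known ideas, which we credit where they are used. The main new step is a reduction that uses no formula for the law. It turns any failure of uniform well-posedness into an amplifier, and any asymmetry of a Jacobian into a one-way connection. The second idea is modeled on the gyrator of circuit theory [22].

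Section 2 collects the facts about laws that we need. Section 3 presents the algorithms. Section 4 contains the reduction and ends with the main theorems. Section 5 notes what remains open.

## 2. Complementarity laws

Throughout, $G$ is a fixed law and $\varphi$ is not affine. For statements about running time, we assume that $\varphi$ can be evaluated at a rational point to $k$ bits in time polynomial in $k$ and the input length. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

Let $\Phi$ apply $\varphi$ to each block. With $v=x-s$, problem (CP) reads
$$F_S(v):=v-S\Phi(v)=q.$$
An *$\epsilon$-solution* is a vector $v$ with $\|F_S(v)-q\|\le\epsilon$. The data and $\epsilon\in(0,1]$ are rational and written in binary. We also use the quadratic form
$$\Omega(v,u):=L^2\|v\|^2-\|u\|^2.$$

Let $\Lambda(S)$ be the Lipschitz constant of $F_S^{-1}$ if $F_S$ is bijective, and let $\Lambda(S)=\infty$ otherwise. We call $S$ *well posed* if $\Lambda(S)<\infty$.

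A nonempty class $\mathcal M$ of rational square matrices, of orders divisible by $d$, is *admissible* if it is bounded in norm, closed under direct sums, and closed under multiplication by rational numbers in $[0,1]$. We put $\Lambda(\mathcal M):=\sup_{S\in\mathcal M}\Lambda(S)$. The neighborhood $\mathcal M_\eta$ consists of the rational matrices within spectral distance $\eta$ of a member of $\mathcal M$.

**Lemma 2.1.** *With $1/\infty=0$, one has $|1/\Lambda(S)-1/\Lambda(S')|\le L\|S-S'\|$.*

**Proof.** It suffices to prove $1/\Lambda(S')\ge1/\Lambda(S)-L\|S-S'\|$ when the right side is positive. The equation $F_{S'}(v)=q$ is equivalent to
$$v=F_S^{-1}\big(q+(S'-S)\Phi(v)\big).$$
The right side is a contraction in $v$, so $F_{S'}$ is bijective. The bound follows from the triangle inequality, because $F_{S'}-F_S$ has Lipschitz constant at most $L\|S-S'\|$. $\square$

A law is a *flow rule* on a closed convex set $K$ if
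$$K\times\{0\}\subseteq G\subseteq K\times\mathbb R^d,\qquad(x,s)\in G,\ t\ge0\ \Longrightarrow\ (x,ts)\in G.$$
The *normal rule* is the one for which $x$ is the Euclidean projection of $x-s$ onto $K$. It has $L\le1$. Conversely, if a flow rule has $L\le1$, then comparing $(x,s)$ with $(x',0)$ gives $\langle x-x',s\rangle\le0$ for all $x'\in K$. Hence every other flow rule has $L>1$.

**Lemma 2.2.** *Let $G$ be a flow rule with $L>1$ on a set $K$ that contains no line. Then $\varphi$ is not a gradient, and there are constants $c<L$ and $C$ such that*
$$\|\varphi(v)-\varphi(-v)\|\le2c\|v\|+C\qquad\text{for all }v.\tag{2}$$

**Proof.** Put $x(v)=\frac12(v+\varphi(v))\in K$. Suppose that $x(\cdot)=\nabla p$. Since $x(v)=v$ on the convex set $K$, we may assume $p(v)=\frac12\|v\|^2$ there. The map $x(\cdot)$ is constant on the segment from $x(v)$ to $v$. Integrating along this segment gives
$$p(v)=\tfrac12\|v\|^2-\tfrac12D(v)^2,\qquad D(v):=\|v-x(v)\|.$$
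Thus $\nabla(\frac12D^2)=v-x(v)$, and $\|\nabla D\|=1$ wherever $D>0$. As $D$ vanishes on $K$, we get $D(v)\le\operatorname{dist}(v,K)$. So $G$ is the normal rule, contrary to $L>1$.

If (2) fails, there is a sequence with $\|v_k\|\to\infty$ such that
$$v_k/\|v_k\|\to e,\qquad\varphi(\pm v_k)/\|v_k\|\to u_\pm,\qquad\|u_+-u_-\|=2L.$$
Since $\|u_\pm\|\le L$, we have $u_-=-u_+$ and $\|u_+\|=L$. The limits $\pm\frac12(e+u_+)$ of $x(\pm v_k)/\|v_k\|$ both lie in the recession cone of $K$. Hence $u_+=-e$, which again contradicts $L>1$. $\square$

For $d\ge2$, $0<\theta<\frac\pi2$ and $0\le\psi<\frac\pi2$, define $G_{\theta,\psi}$ as follows. It consists of the pairs with $x\in Q_\theta$ and $s_0\ge\tan\psi\,\|\bar s\|$ for which $x=0$, or $s=0$, or
$$x=a(\cos\theta;\ \omega\sin\theta),\qquad s=b(\sin\psi;\ -\omega\cos\psi),\qquad a,b\ge0,\ \|\omega\|=1.\tag{3}$$
The choice $\psi=\theta$ gives the normal rule, $\psi=\frac\pi2-\theta$ gives (1), and $\psi=0$ gives contact with Coulomb friction.

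**Lemma 2.3.** *$G_{\theta,\psi}$ is a flow rule on $Q_\theta$ with $L=\tan\big(\frac\pi4+\frac12|\theta-\psi|\big)$.*

**Proof.** The cases $s=0$, (3) and $x=0$ produce all vectors $x-s$ whose angle with the axis lies in $[0,\theta]$, $[\theta,\frac\pi2+\psi]$ and $[\frac\pi2+\psi,\pi]$, respectively. So every $v$ occurs.

Put $\Delta=\theta-\psi$ and $\delta=|\sin\Delta|$. Define $\Omega$ with the asserted value of $L$, for which $L^2=\frac{1+\delta}{1-\delta}$. Then
$$\Omega_0(x,s):=\tfrac{1-\delta}2\,\Omega(x-s,x+s)=\delta(\|x\|^2+\|s\|^2)-2\langle x,s\rangle.$$
For $z=(x,s,y_1,y_2)$ with $y_1,y_2\in\mathbb R$, let
$$a=x_0\cos\theta+y_1\sin\theta,\qquad g=x_0\sin\theta-y_1\cos\theta,$$
$$b=s_0\sin\psi+y_2\cos\psi,\qquad k=s_0\cos\psi-y_2\sin\psi.$$
The form $P(z):=\delta(a^2+b^2+g^2+k^2)+2\sin\Delta\,(ab-gk)$ is positive semidefinite. Expansion gives $x_0s_0-y_1y_2=\cos\Delta\,(ak+gb)-\sin\Delta\,(ab-gk)$. Therefore
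$$B(z):=P(z)-\Omega_0(x,s)=\delta\big(y_1^2-\|\bar x\|^2+y_2^2-\|\bar s\|^2\big)+2(y_1y_2+\bar x^T\bar s)+2\cos\Delta\,(ak+gb).$$

Let $Z:=\{z:\ y_1\ge\|\bar x\|,\ y_2\ge\|\bar s\|,\ g\ge0,\ k\ge0\}$. On $Z$ we also have $a,b\ge0$. By the Cauchy–Schwarz inequality, the symmetric bilinear form of $B$ is nonnegative on $Z\times Z$.

A pair $(x',s')\in G_{\theta,\psi}$ gives a point $z'=(x',s',\|\bar x'\|,\|\bar s'\|)\in Z$ with $B(z')=0$. Hence, for all $z\in Z$,
$$-\Omega_0(x-x',s-s')\le B(z-z')\le B(z).\tag{4}$$
If $z$ also comes from a pair in $G_{\theta,\psi}$, the right side is zero. Thus $\varphi$ is single-valued and $L$-Lipschitz.

Finally, take $(x,s)$ as in (3) with $a=b=1$. The constant $L$ is attained by the pairs $(x,0),(0,s)$ if $\Delta\ge0$, and by $(x,s),(0,0)$ if $\Delta<0$. The remaining properties of a flow rule hold by definition. $\square$

## 3. The algorithms

### 3.1. An infeasible algorithm for well-posed matrices

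The first algorithm keeps every block on $G$ and reduces the residual $r=F_S(v)-q$ of the linear equations. It is a proximal gradient scheme, and its analysis is a global version of an error-bound argument familiar from nonconvex projection methods [6].

Let $\Lambda\ge\Lambda(S)$ be finite, let $\Gamma\ge1+L\|S\|$, and put $\alpha=(\Gamma\Lambda)^{-2}$. With $g=S^Tr$, define $p_j=\|r^j\|+L\|g^j\|$ and
$$m_j(h):=2\langle r^j,h\rangle-2\langle g^j,\varphi(v^j+h)-\varphi(v^j)\rangle+\Gamma^2\|h\|^2,\qquad h\in\mathbb R^d.$$

> **Algorithm 1**
>
> **Input:** $S$, $q$, $\epsilon$, and the bounds $\Lambda$, $\Gamma$.
>
> Set $v:=0$. While $\|F_S(v)-q\|>\epsilon$:
>
> 1. For each $j$, find $h^j$ with $m_j(h^j)\le\min m_j+\alpha p_j^2/(4\Gamma^2)$.
> 2. Set $v:=v+h$.

**Lemma 3.1.** *Let the initial residual $r^0$ satisfy $\|r^0\|>\epsilon$. Algorithm 1 stops within $\lceil4\Gamma^2\Lambda^2\log(\|r^0\|/\epsilon)\rceil$ iterations. Each uses two matrix–vector products and $O(N\alpha^{-d})$ evaluations of $\varphi$. For fixed $\Gamma$ and $\Lambda$, it can be implemented in polynomial time.*

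**Proof.** Since $F_S$ is $\Gamma$-Lipschitz,
$$\|F_S(v+h)-q\|^2\le\|r\|^2+\sum_jm_j(h^j).$$
The vector $h=F_S^{-1}(F_S(v)-\alpha r)-v$ has norm at most $\alpha\Lambda\|r\|$. For this vector,
$$\sum_jm_j(h^j)\le(-2\alpha+\Gamma^2\Lambda^2\alpha^2)\|r\|^2=-\alpha\|r\|^2.$$
Also $\sum_jp_j^2\le\Gamma^2\|r\|^2$. So an iteration multiplies $\|r\|^2$ by at most $1-\frac34\alpha$.

We have $m_j(0)=0$ and $m_j(h)\ge-2p_j\|h\|+\Gamma^2\|h\|^2$. Hence $m_j$ attains its minimum in the ball of radius $2p_j/\Gamma^2$, where it is $6p_j$-Lipschitz. A search over a net of $O(\alpha^{-d})$ points therefore carries out step 1.

All iterates lie within $\Lambda\|r^0\|$ of the solution. While $\|r\|\ge\epsilon/2$, evaluation and rounding to polynomially many bits thus add at most $\frac14\alpha\|r\|^2$ to the estimate. The resulting factor $1-\frac12\alpha$ gives the stated bound. $\square$

### 3.2. An interior-point algorithm

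When $L\|S\|=1$, the problem need not be well posed, and CO itself is an example. As in [13], we now assume that a bound on some solution is known. We use a truncated Fitzpatrick function [8]; related convex representations of monotone operators appear in [18, Chapter 7].

We need two standard facts.

- Every convex body in $\mathbb R^k$ has a self-concordant barrier with parameter $O(k)$, namely the universal barrier [18, Section 2.5].
- Let a convex body have a barrier with parameter $\vartheta$, and let a starting point have symmetry coefficient at least $\frac13$. Then the barrier method minimizes a linear function to within $\epsilon'\le\frac12$ times its range in $O(\sqrt\vartheta\log(\vartheta/\epsilon'))$ Newton steps [20, Section 2.4].

**Lemma 3.2.** *Let $L\|S\|\le1$, and let (CP) have a solution $v^*$ with $\|v^*\|\le\xi$ for a given $\xi\ge1$. Then (CP) reduces to the convex program (5) below. Given the derivatives of the universal barrier of one convex body in $\mathbb R^{2d+1}$, the barrier method finds an $\epsilon$-solution in*
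$$O\Big(\sqrt N\,\log\frac{N+\xi+\|q\|}{\epsilon}\Big)$$
*Newton steps. An $\epsilon$-solution can also be found in polynomial time in the Turing model.*

**Proof.** Put $R_0=\|\Phi(0)\|+L\xi$, $R=(1+\|S\|)R_0+\|q\|$ and $H=6(1+L)^2R^2$. For $v,u\in\mathbb R^d$, let
$$h(v,u):=\max_{\|w\|\le R}\big\{\Omega(v,u)-\Omega(v-w,u-\varphi(w))\big\}.$$
This is a maximum of affine functions, so it is convex.

Let $\|v\|,\|u\|\le R$. Then $|h|,|\Omega|\le H$, and the choice $w=v$ gives
$$h(v,u)\ge\Omega(v,u)+\|u-\varphi(v)\|^2.$$
If $u=\varphi(v)$, equality holds because $\varphi$ is $L$-Lipschitz.

Let $C=\{(v,u,t):\ \|v\|,\|u\|\le R,\ h(v,u)\le t\le3H\}$. With $v=Su+q$, consider
$$\min\Big\{\sum_{j=0}^Nt_j:\ \|u\|\le R_0,\ \ -\Omega(v,u)\le t_0\le3H,\ \ (v^j,u^j,t_j)\in C\ \ (1\le j\le N)\Big\}.\tag{5}$$
The quadratic function $-\Omega(Su+q,u)$ is convex because $L\|S\|\le1$. The objective is at least $\|u-\Phi(v)\|^2$, and the value zero is attained at $u=\Phi(v^*)$. Since $F_S(v)-q=S(u-\Phi(v))$, any feasible point of value at most $L^2\epsilon^2$ gives an $\epsilon$-solution.

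The feasible set has a barrier with parameter $O(dN)$. It contains $\{\|u\|\le R_0\}\times[H,3H]^{N+1}$ and lies in $\{\|u\|\le R_0\}\times[-H,3H]^{N+1}$. So the point $u=0$, $t_j=2H$ has symmetry coefficient at least $\frac13$, and the step bound follows.

For the Turing model we use cutting planes, as in [12]. The map $v\mapsto S\Phi(v)+q$ is nonexpansive, so $r=F_S(v)-q$ satisfies
$$\langle r,v-v^*\rangle\ge\tfrac12\|r\|^2.$$
If $\|r\|\ge\epsilon/2$, the half-space $\{w:\langle r,w-v\rangle\le0\}$ therefore contains the ball of radius $\epsilon/4$ about $v^*$. With $r$ computed to polynomially many bits, it still contains the ball of radius $\epsilon/8$. The central-cut ellipsoid method [9, Section 3.2], started from the ball of radius $\xi+1$, must then reach an $\epsilon$-solution in polynomial time. $\square$

For the laws $G_{\theta,\psi}$ there is an explicit convex program. In the notation of Lemma 2.3, minimize $\sum_jB(z^j)$ subject to $z^j\in Z$ and $x-s=S(x+s)+q$. If $L\|S\|\le1$, the objective is convex on this affine space, since $B=P-\Omega_0$. By (4), it is at least $\frac{1-\delta}2\|x+s-\Phi(x-s)\|^2$. Its zeros thus give exactly the solutions of (CP). This is a convex quadratic problem with $2N$ circular cones and $2N$ linear inequalities.

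## 4. Analysis of the hard case

We fix an admissible class $\mathcal M$. A *constant* is a number independent of the instance being reduced. A family of systems is *local* if its matrices have a bounded number of nonzero entries in each row and column, and all its data come from one finite set of rationals. The matrices of a local family have bounded absolute row and column sums, and hence bounded norms.

We say that (CP) is *hard* on a set of matrices if there are constants $\epsilon_0,C>0$ and a local family of instances, with matrices in that set, such that:

- every instance has a solution with $\|v\|_\infty\le C$;
- finding $v$ with $\|F_S(v)-q\|_\infty\le\epsilon_0$ is PPAD-hard.

In the reductions below, residuals are measured in the maximum norm.

### 4.1. A scalar fixed-point problem

An instance of Pure-Circuit consists of nodes and gates, and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes subject to the following rules.

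- NOT: an input $i\in\{0,1\}$ forces the output $1-i$.
- NOR: two inputs $0$ force the output $1$, and an input $1$ forces the output $0$.
- PURIFY: at least one of the two outputs is in $\{0,1\}$, and an input $i\in\{0,1\}$ forces both outputs to be $i$.

**Lemma 4.1** ([5, Corollary 2.3]). *Pure-Circuit is PPAD-complete, even if every node is the input of exactly one gate.*

**Lemma 4.2.** *Let $\sigma:\mathbb R\to\mathbb R$ be bounded and Lipschitz, with $\sigma(0)\ne\sigma(1)$. There are $\delta>0$ and a local family $(W,\beta)$ for which it is PPAD-hard to find $t$ with $\|t-W\sigma(t)-\beta\|_\infty\le\delta$. Here $\sigma$ acts entrywise.*

**Proof.** Put $\bar\sigma=(\sigma-\sigma(0))/(\sigma(1)-\sigma(0))$. Choose a rational $\gamma\in(0,\frac12)$ such that $|t-i|\le\gamma$ implies $|\bar\sigma(t)-i|\le\frac14$ for $i=0,1$. Give each node $w$ a variable $t_w$. Read it as $i\in\{0,1\}$ if $|t_w-i|\le\gamma$, and as $\bot$ otherwise.

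Let $\chi$ be continuous, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Write $y,y'$ for the values of $\bar\sigma$ at the inputs of a gate. Give its outputs the targets
$$1-\chi(y)\ \ \text{(NOT)},\qquad(1-\chi(y))(1-\chi(y'))\ \ \text{(NOR)},\qquad\chi(y),\ \chi(y-\tfrac14)\ \ \text{(PURIFY)}.$$
If every $t_w$ is within $\gamma$ of its target, all gates are satisfied. For PURIFY, note that every $y$ has $\chi(y)=1$ or $\chi(y-\frac14)=0$.

Each of the four targets is a continuous function of the vector $u$ of $\sigma$-values at the inputs, and $u$ lies in a fixed compact set. For a bounded, continuous, nonconstant $\sigma$, finite sums $\sum_k\alpha_k\sigma(\langle w_k,u\rangle+\beta_k)$ are dense in the continuous functions on any compact set [11, Theorem 2]. For each target, fix such a sum with rational coefficients and error at most $\gamma/2$.

For each node $w$, introduce new variables $t_{w,k}$ and the equations
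$$t_{w,k}=\langle w_k,u\rangle+\beta_k,\qquad t_w=\sum_k\alpha_k\sigma(t_{w,k}).$$
For the circuits of Lemma 4.1, these systems form a local family. Since $\sigma$ is Lipschitz, a sufficiently small constant residual puts every $t_w$ within $\gamma$ of its target. $\square$

### 4.2. Devices

The weights in Lemma 4.2 may be large, while we may perturb a member of $\mathcal M$ only slightly. We compensate for weak connections by amplification.

A *device* is a rational triple $(S_0,q_0,E)$, where $S_0\in\mathcal M$ is well posed and $E$ is a matrix with two columns and $\|E\|\le1$. Its *response* is the Lipschitz map $f=(f_1,f_2):\mathbb R^2\to\mathbb R^2$ given by
$$f(z)=E^T\Phi\big(F_{S_0}^{-1}(q_0+Ez)\big).$$
Its *slope* and *growth rate* are, respectively,
$$\sup_{p>0}\frac{f_2(p,0)-f_2(0,0)}p\qquad\text{and}\qquad\limsup_{\|z\|\to\infty}\frac{\|f(z)\|}{\|z\|}.$$
The class $\mathcal M$ contains arbitrarily large zero matrices. So we may always use $S_0=0$, after adding idle blocks if necessary. The response is then $L$-Lipschitz.

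**Lemma 4.3.** *Consider a local family of systems*
$$z=T\mathbf f(z)+b,\tag{6}$$
*where $\mathbf f$ applies to each pair of coordinates the response of a device from a fixed finite list. One can construct in polynomial time a local family of instances $(S,q)$ with the following properties.*

1. *$S\in\mathcal M_{\|T\|}$, and $S$ is symmetric if $T$ and the matrices of the devices are.*
2. *A solution $z$ of (6) gives a solution $v$ of (CP) with $\|v\|_\infty=O(1+\|z\|_\infty)$.*
3. *A point with residual $\epsilon$ in (CP) gives, in polynomial time, a point with residual $O(\epsilon)$ in (6).*

**Proof.** Let $D$ and $\mathbf E$ be the direct sums of the matrices $S_0$ and $E$ of the devices, and let $\mathbf q_0$ stack their vectors $q_0$. Put
$$S=D+\mathbf ET\mathbf E^T,\qquad q=\mathbf q_0+\mathbf Eb.$$
Then $D\in\mathcal M$ and $\|\mathbf E\|\le1$, which gives the first claim. For the second, take $v=F_D^{-1}(\mathbf q_0+\mathbf Ez)$.

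For the third, let $r=F_S(v)-q$ and $z=T\mathbf E^T\Phi(v)+b$. Then $v=F_D^{-1}(\mathbf q_0+\mathbf Ez+r)$. Arguing device by device, we obtain
$$\|\mathbf E^T\Phi(v)-\mathbf f(z)\|_\infty=O(\|r\|_\infty).$$
So $z$, and any rational approximation of it to within $\epsilon$, has residual $O(\epsilon)$. $\square$

The next lemma stretches a derivative at one point over an arbitrarily large range.

**Lemma 4.4.** *Let $f$ be the response of a device, and let $R,\delta>0$.*

*(a) Let $J$ be the Jacobian of $f$ at a point of differentiability. Some device has a response $\tilde f$ with $\tilde f(0)=0$ and $\|\tilde f(z)-Jz\|\le\delta$ for $\|z\|\le R$.*

*(b) Let the slope of $f$ exceed $K>0$. Some device has a response $\tilde f$ with $|\tilde f_2(p,0)-Kp|\le\delta$ for $|p|\le R$.*

*In both cases, the Lipschitz constant and growth rate of $\tilde f$ are at most those of $f$.*

**Proof.** (a) Let $z_0$ be the point, and let $m$ be even. Take $m^2$ copies of $S_0$, each with the vector $q_0+Ez_0$. Attach half of them through $E/m$ and the other half through $-E/m$. The stacked matrix has norm $\|E\|$, and the response is
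$$\tilde f(z)=\frac m2\Big(f\big(z_0+\tfrac zm\big)-f\big(z_0-\tfrac zm\big)\Big).$$
As $m\to\infty$, this tends to $Jz$ uniformly on bounded sets. Fix a large $m$, and then replace $z_0$ by a sufficiently close rational point. The other claims follow from the formula.

(b) By Rademacher's theorem, $f$ is differentiable almost everywhere. If $\partial_1f_2\le K$ almost everywhere, the slope would be at most $K$. So some Jacobian has $J_{21}>K$. Apply (a) with tolerance $\delta/2$. Then multiply the first column of the new matrix $E$ by a rational number in $(0,1)$ close to $K/J_{21}$. $\square$

**Lemma 4.5.** *(a) If $\Lambda(\mathcal M)=\infty$, there are devices of arbitrarily large slope. Suppose also that $\|S\|\le\rho$ on $\mathcal M$ and*
$$\|\varphi(v)\|\le c\|v\|+C\quad\text{for all }v,\qquad c\rho<1.\tag{7}$$
*Then all growth rates are at most $c/(1-c\rho)$.*

*(b) If $\mathcal M$ is the class of rational symmetric matrices of norm less than $1/L$, there are devices of arbitrarily large slope. If (2) holds, they can be chosen with growth rates at most $L/(1-c/L)$.*

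**Proof.** (a) We first note that $\mathcal M$ has members with finite but arbitrarily large $\Lambda$. This is clear if all members are well posed. If $\Lambda(S)=\infty$, then by Lemma 2.1 the function $t\mapsto1/\Lambda(tS)$ passes continuously from $1$ to $0$ on $[0,1]$. So it takes arbitrarily small positive values at rational points.

For a well-posed $S_0\ne0$, put $U=\Phi\circ F_{S_0}^{-1}$. Since $F_{S_0}^{-1}=I+S_0U$, the Lipschitz constant of $U$ is at least $(\Lambda(S_0)-1)/\|S_0\|$. The class is bounded, so for any $K$ we can find $S_0,q_0,q_1$ with
$$\|U(q_1)-U(q_0)\|>4K\|q_1-q_0\|.$$
Let the columns of $E$ have length $\frac12$ and point along $q_1-q_0$ and $U(q_1)-U(q_0)$. At $p=2\|q_1-q_0\|$ we obtain $f_2(p,0)-f_2(0,0)>Kp$. This inequality and $\|E\|<1$ persist under rational approximation of $q_0$ and $E$.

Under (7), the equation $v=S_0\Phi(v)+q_0+Ez$ gives $(1-c\rho)\|v\|\le\|z\|+O(1)$. Also $\|f(z)\|\le c\|v\|+O(1)$, and the growth bound follows.

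(b) Choose $v_0$ and $y_0\ne0$ such that the map $\tilde\varphi(y):=\frac12(\varphi(v_0+y)-\varphi(v_0-y))$ has $\|\tilde\varphi(y_0)\|=\ell\|y_0\|$, with $\ell$ close to $L$. Let $H$ be a symmetric orthogonal matrix with $H\tilde\varphi(y_0)=\ell y_0$, and let $A=\mu H$ with $0<\mu<1/L$. Let $e$ and $e'$ have length $\frac14$ and point along $y_0$ and $\tilde\varphi(y_0)$. Put
$$S_0=\frac12\begin{pmatrix}A&-A\\-A&A\end{pmatrix},\qquad q_0=\begin{pmatrix}v_0\\v_0\end{pmatrix},\qquad E=\begin{pmatrix}e&e'\\-e&-e'\end{pmatrix}.$$
Then $\|S_0\|<1/L$, so $S_0$ is well posed. For an input $z$, the two blocks equal $v_0\pm y$, where
$$y=A\tilde\varphi(y)+z_1e+z_2e',\qquad f(z)=2\big(\langle e,\tilde\varphi(y)\rangle,\langle e',\tilde\varphi(y)\rangle\big).$$

The input $0$ gives $y=0$, and the input $(4(1-\mu\ell)\|y_0\|,0)$ gives $y=y_0$. So the slope is at least $\ell/(8(1-\mu\ell))$. This is unbounded as $\ell\to L$ and $\mu\to1/L$. By continuity we may take $A,v_0,e,e'$ rational, with $A$ symmetric and $\|A\|<1/L$.

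Under (2) we have $\|\tilde\varphi(y)\|\le c\|y\|+O(1)$. Hence $(1-c/L)\|y\|\le\|z\|+O(1)$. Since $\|f(z)\|\le L\|y\|$, the growth bound follows. $\square$

### 4.3. The reduction

**Lemma 4.6.** *If there are devices of arbitrarily large slope, then (CP) is hard on $\mathcal M_\eta$ for every $\eta>0$.*

**Proof.** There are rational $v_1,v_2,a,a'\in\mathbb R^d$ with $\|a\|,\|a'\|\le\frac12$ such that
$$\sigma(t):=\langle a',\varphi(v_2+ta)-\varphi(v_1+ta)\rangle$$
satisfies $\sigma(0)\ne\sigma(1)$. Otherwise, by continuity, $\varphi(v+a)-\varphi(v)$ would be independent of $v$ for all small $a$, and $\varphi$ would be affine.

The function $\sigma$ is Lipschitz and bounded by $L\|v_2-v_1\|$. The device with $S_0=0$, $q_0=(v_1;v_2)$ and columns $(a;a)$, $(-a';a')$ has a response $f^\sigma$ with $f_2^\sigma(t,0)=\sigma(t)$.

Take $W,\beta,\delta$ from Lemma 4.2, and let the constant $R$ bound $\|W\sigma(t)+\beta\|_\infty$ for all $t$. Let $\lambda\in(0,1]$ be rational. Lemma 4.4(b), with $K=\lambda^{-4}$, gives an *amplifier* whose response $f^A$ satisfies
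$$|\lambda^2f_2^A(\lambda^2p,0)-p|\le\delta/2\qquad\text{for }|p|\le R.\tag{8}$$
For each index $i$, use one copy of each of the two devices, and impose
$$t_i=\lambda^2f_2^A(p_i,p_i'),\qquad p_i=\lambda^2\Big(\sum_kW_{ik}f_2^\sigma(t_k,t_k')+\beta_i\Big),\qquad t_i'=p_i'=0.$$
Collecting the unknowns in $z$, we write this system as
$$z=\lambda^2\big(T\mathbf f(z)+b\big).\tag{9}$$
The family $(T,b)$ is local and depends on neither $\lambda$ nor the amplifier. We may therefore fix $\lambda$ first, so that $\lambda^2\|T\|\le\eta$, and choose the amplifier afterwards.

Eliminating $p,p',t'$ from (9) leaves a fixed-point equation in $t$. Its right side is continuous and bounded by $R+\delta/2$. By Brouwer's theorem, (9) has a solution bounded by a constant.

Suppose that $z$ has residual at most $\epsilon_1$ in (9). Both responses are Lipschitz, so (8) gives
$$\|t-W\sigma(t)-\beta\|_\infty\le\delta/2+O(\epsilon_1).$$
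For a small constant $\epsilon_1$, this is at most $\delta$. Lemmas 4.2 and 4.3 finish the proof. $\square$

With a symmetric matrix, every connection also acts backwards. We cancel this backward action by using a nonsymmetric Jacobian. The cancellation works only on a bounded range, so we must first confine all approximate solutions.

**Lemma 4.7.** *Let the matrices in $\mathcal M$ be symmetric, and suppose that $\varphi$ is not a gradient. Suppose that there are devices of arbitrarily large slope whose growth rates have a common bound. Then (CP) is hard on the symmetric matrices in $\mathcal M_\eta$, for every $\eta>0$.*

**Proof.** Consider the devices with $S_0=0$ whose columns are two distinct coordinate vectors of one block. Suppose that all their responses had symmetric Jacobians almost everywhere. By Green's theorem and continuity, $\varphi$ would then have zero circulation around every axis-parallel rectangle, and so it would be a gradient. Hence one of these responses has a nonsymmetric Jacobian $J^0$.

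Let $J$ range over a compact neighborhood of $J^0$ on which $\gamma:=J_{12}-J_{21}\ne0$. With the $n\times n$ matrix $T$ of (9), define
$$V=\begin{pmatrix}I\\\gamma^{-1}T\end{pmatrix},\qquad\mathbf J=\begin{pmatrix}J_{11}I&J_{12}I\\J_{21}I&J_{22}I\end{pmatrix},\qquad Y=J_{11}I+\frac{J_{21}}\gamma(T+T^T)+\frac{J_{22}}{\gamma^2}T^TT.$$
Then $Y$ is symmetric and
$$V^T\mathbf JV=T+Y.\tag{10}$$

We add $n$ copies of a *coupler*, which is a device obtained from $J^0$ by Lemma 4.4(a). Its range and tolerance will be chosen last. For every such choice, its response is $L$-Lipschitz and vanishes at $0$.

Let $\mathbf g$ apply the response of the coupler to the pairs $(w_i,w_{n+i})$ of $w\in\mathbb R^{2n}$. Consider
$$\begin{pmatrix}z\\w\end{pmatrix}=\lambda\begin{pmatrix}-\lambda Y&V^T\\V&0\end{pmatrix}\begin{pmatrix}\mathbf f(z)\\\mathbf g(w)\end{pmatrix}+\begin{pmatrix}\lambda^2b\\0\end{pmatrix}.\tag{11}$$
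The block matrix is symmetric. Its absolute row sums, and hence its norm, are at most a constant $C_1$ that is independent of $\lambda\le1$, of $J$ and of the devices.

By the growth hypothesis and Lemma 4.4, all responses in (11) can be taken to satisfy
$$\|f(y)\|_\infty\le C_0\|y\|_\infty+C_2.$$
Here $C_0$ is independent of the amplifier and the coupler. The constant $C_2$ depends on the amplifier but not on the coupler. We now make the choices in order.

First fix a rational $\lambda\in(0,1]$ with $\lambda C_1\le\eta$ and $\lambda C_1C_0\le\frac12$.

Next choose the amplifier to satisfy (8). This fixes $C_2$ and the tolerance $\epsilon_1$ in the proof of Lemma 4.6. The right side of (11) now has maximum norm at most $\frac12\|(z;w)\|_\infty+C_3$, with $C_3$ independent of $J$ and the coupler. By Brouwer's theorem, (11) has a solution of maximum norm at most $2C_3$. Moreover, every point with residual at most $1$ has maximum norm at most $2C_3+2$.

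Finally, given $\epsilon_2\in(0,1]$, Lemma 4.4(a) lets us choose the coupler and a rational $J$ near $J^0$ such that
$$\|\mathbf g(w)-\mathbf Jw\|_\infty\le\epsilon_2\qquad\text{for }\|w\|_\infty\le2C_3+2.$$
At a point with residual at most $\epsilon_2$, the second row of (11) gives $\mathbf g(w)=\lambda\mathbf JV\mathbf f(z)+O(\epsilon_2)$. The first row and (10) then give
$$z=\lambda^2\big(T\mathbf f(z)+b\big)+O(\epsilon_2).$$
The implied constant is independent of $J$ and the coupler. So a small constant $\epsilon_2$ makes the residual of $z$ in (9) at most $\epsilon_1$. The systems (11) form a local family, and Lemma 4.3 finishes the proof. $\square$

### 4.4. Complexity of the problem

We can now state the main results.

**Theorem 4.8.** *Let $G$ be a non-affine law with a polynomial-time computable reflection, and let $\mathcal M$ be an admissible class.*

1. *If $\Lambda(\mathcal M)<\infty$, put $\eta=1/(2L\Lambda(\mathcal M))$. Every instance with $S\in\mathcal M_\eta$ has a unique solution. Algorithm 1 finds an $\epsilon$-solution in $O(\log(2+\|r^0\|/\epsilon))$ iterations and in polynomial time.*
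2. *If $\Lambda(\mathcal M)=\infty$, then (CP) is hard on $\mathcal M_\eta$ for every $\eta>0$.*
3. *In case 2, suppose that the matrices in $\mathcal M$ are symmetric with norm at most $\rho$, that $\varphi$ is not a gradient, and that (7) holds. Then (CP) is hard on the symmetric matrices in $\mathcal M_\eta$. If also $c(\rho+\eta)<1$, all these instances are solvable, and finding an $\epsilon$-solution is PPAD-complete.*

**Proof.** In case 1, Lemma 2.1 gives $\Lambda(S)\le2\Lambda(\mathcal M)$ on $\mathcal M_\eta$, so Lemma 3.1 applies. Case 2 follows from Lemmas 4.5(a) and 4.6. Hardness in case 3 follows from Lemmas 4.5(a) and 4.7.

If $c(\rho+\eta)<1$, the map $v\mapsto S\Phi(v)+q$ sends a ball into itself, and the radius can be taken of polynomial bit length. Hence a solution exists. Finding an approximate fixed point of a Lipschitz, polynomial-time approximable self-map of a cube is in PPAD [7, 19]. We apply this to our map composed with the projection onto the ball. $\square$

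In particular, one matrix $S_*$ for which some instance has two solutions, or none, already implies hardness. The hard matrices lie arbitrarily close to direct sums of multiples $tS_*$ with $0\le t\le1$.

**Theorem 4.9.** *Let $G$ be as in Theorem 4.8, let $\rho>0$, and consider the instances with $\|S\|\le\rho$.*

1. *Let $\rho L\le1$, and let a bound $\xi\ge1$ on the norm of some solution be given. Then an $\epsilon$-solution can be found in polynomial time. The barrier method for the convex program (5) finds one in $O\big(\sqrt N\log((N+\xi+\|q\|)/\epsilon)\big)$ Newton steps.*
2. *If $\rho L>1$, then (CP) is hard.*
3. *If $\rho L>1$, $\varphi$ is not a gradient and (2) holds, then (CP) is hard even for symmetric $S$. The last two conditions are automatic when $\rho\le1$ and $G$ is a flow rule on a set containing no line.*

**Proof.** Part 1 is Lemma 3.2. For parts 2 and 3, take the class $\mathcal M$ of Lemma 4.5(b) and $\eta=\rho-1/L$. All matrices in $\mathcal M_\eta$ have norm at most $\rho$, so Lemmas 4.6 and 4.7 apply. If $\rho\le1<\rho L$, then $L>1$, and Lemma 2.2 gives the final assertion. $\square$

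Consider a computable flow rule, other than the normal rule, on a line-free convex set. Part 3 shows that it is PPAD-hard for systems $s=Mx+q'$ with $M$ symmetric positive definite. This holds under any fixed bound on the condition number of $M$ that exceeds $\big(\frac{L+1}{L-1}\big)^2$. For circular cones, Lemma 2.3 makes the boundary explicit.

**Corollary 1.** *Let $G=G_{\theta,\psi}$ with $\tan\theta$ and $\tan\psi$ rational, and let $0<\rho\le1$. Consider symmetric $S$ with $\|S\|\le\rho$, together with a bound on some solution. An $\epsilon$-solution can be found in polynomial time if*
$$\rho\le\tan\Big(\frac\pi4-\frac{|\theta-\psi|}2\Big),$$
*and (CP) is hard otherwise. For the law (1), the right side equals $\min\{\tan\theta,\cot\theta\}$.*

## 5. Conclusion

Assume that PPAD-hard problems have no polynomial-time algorithm, and fix a non-affine law with a polynomial-time computable reflection. Then polynomial solvability on a neighborhood of an admissible class is equivalent to uniform well-posedness. For classes given by a spectral norm bound, every tractable case is a convex program within reach of an IPM.

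The neighborhoods in Theorem 4.8 cannot be omitted, since Theorem 4.9 includes tractable classes that are not uniformly well posed. In particular, the theorem does not decide the complexity of the $P$-matrix linear complementarity problem. The constants in the reduction depend on the law, the class and $\eta$, and we have not estimated them.

Symmetric matrices with a gradient reflection and $\rho L>1$ remain unclassified, and they can behave differently. If $\varphi$ is the projection onto $[0,1]$, then (CP) describes the stationary points of a box-constrained quadratic program. For bounded data, the projected gradient method reaches any fixed accuracy in polynomial time.
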